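# The ratio of consecutive level spacings for an arbitrary density of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios $r$ of consecutive level spacings are used without unfolding, on the grounds that the density of states cancels. We ask what remains true when the density is singular or varies on the scale of the spacing. For $N\ge3$ independent levels drawn from any atomless distribution on a circle, we prove that the mean of $r/(1+r)^2$ is at most its Poisson value $1/6$, with equality only for the uniform distribution. The difference is given by an exact formula. As $N\to\infty$, this mean tends to $1/6$ if and only if the ratio distribution tends to $1/(1+r)^2$, and if and only if the density becomes flat on the scale of the spacing. For $\tilde r=\min(r,1/r)$ in the same setting, we obtain the sharp bound $1/4$ on the geometric mean, and a bound $1/2+O(1/N)$ on the mean, which we do not claim to be sharp. We apply the results to tests of independence and to spectra with missing levels.

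---

Level repulsion is the standard spectral signature of quantum chaos. Levels of a generic integrable system are expected to behave like independent random variables [1], and those of a chaotic system like eigenvalues of a random matrix [2]. A comparison traditionally begins by unfolding the spectrum. This requires the mean density of states, and a poor estimate of it can produce misleading conclusions [3].

Oganesyan and Huse [4] avoided this step by comparing each spacing with its neighbor. For ordered levels $e_n$ with spacings $s_n=e_{n+1}-e_n$, put

$$r_n=\frac{s_n}{s_{n-1}},\qquad \tilde r_n=\min\Big(r_n,\frac1{r_n}\Big).\tag{1}$$

Poisson levels give $P(r)=1/(1+r)^2$. Atas, Bogomolny, Giraud and Roux [5] found the accurate surmise $P(r)\propto(r+r^2)^\beta/(1+r+r^2)^{1+3\beta/2}$ for the classical ensembles. Joint distributions of ratios [6], superposed spectra [7] and finite-size corrections [8] have since been calculated. Related quantities were introduced independently for neuronal spike trains [9,10].

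The use of (1) on raw data assumes that the density is nearly constant across three levels. For independent samples from a fixed density, the Poisson limit is classical [11]. But the assumption is hardest to check when the density is unknown, which is exactly when ratios are needed. A density may have narrow bands or fractal structure, and it may change with the number of levels. Can such a density make independent levels look repulsive? For which densities does it really cancel? We know of no earlier sharp bound that is uniform in the density, nor of a necessary and sufficient condition.

This Letter provides both. First, an exact identity shows that no density can raise the mean of $r/(1+r)^2$ for independent levels on a circle above its Poisson value. Second, this one number decides, at large $N$, whether the density cancels. We then treat $\tilde r$, and turn to levels on the line, singular densities and incomplete spectra.

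***Ratios with and without unfolding*** – Let the normalized density of states be any probability measure $\mu$ without atoms on the circle $\mathbb R/\mathbb Z$. Let $Q$ be the right-continuous inverse of its distribution function, extended by $Q(t+1)=Q(t)+1$. It is strictly increasing, and it jumps across gaps of the spectrum.

The levels are $e_n=Q(t_n)$, where the unfolded levels $t_n$ are ordered and extended periodically. Unless stated otherwise they come from $N\ge3$ independent uniform points, so the $e_n$ form an ordered independent sample from $\mu$. Brackets denote the average over $n$ and over realizations.

The position of a level between its neighbors, before and after unfolding, is

$$x_n=\frac{e_n-e_{n-1}}{e_{n+1}-e_{n-1}}=\frac1{1+r_n},\qquad u_n=\frac{t_n-t_{n-1}}{t_{n+1}-t_{n-1}}.$$

The Poisson law for $r$ is the uniform law for $x$, and $r/(1+r)^2=x(1-x)$. Write $H(x)=-x\ln x-(1-x)\ln(1-x)$. Our main result is that, *for every atomless $\mu$ and $N\ge3$ independent levels,*

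$$\Big\langle\frac r{(1+r)^2}\Big\rangle\le\frac16,\tag{2}$$

*with equality only for uniform $\mu$, and*

$$\big\langle(x-u)^2\big\rangle\le\frac12-\langle H(x)\rangle.\tag{3}$$

The left side of (3) is the mean square error made by not unfolding. The right side involves only the raw levels. Inequality (2) says that the "local variation" $3-12\langle r/(1+r)^2\rangle$ of Ref. [10] is at least one. Table I compares our bounds with the random matrix values.

| | Poisson | Any $\mu$ | GOE | GUE |
|---|---|---|---|---|
| $\langle r/(1+r)^2\rangle$ | $\frac16$ | $\le\frac16$ | $\frac{27}8\ln3-\frac72\approx0.2078$ | $\frac{27\sqrt3}{4\pi}-\frac72\approx0.2215$ |
| $\langle\tilde r\rangle$ | $2\ln2-1$ | $\le\frac{N-1}{2(N-2)}$ | $0.5359$ | $0.6027$ |

TABLE I. Values and bounds for independent levels on a circle. The last two columns are computed from the surmise of Ref. [5].

One might expect (2) because a rough density should make neighboring spacings less alike. That explanation is false. Take $K$ identical equidistant peaks of width $o(1/K)$, let $N/K\to h$, and put $q=e^{-h}$. In the limit a level is alone in its peak with probability $q$. Its distances to the nearest occupied peaks on either side are independent geometric variables, which coincide with probability $(1-q)/(1+q)$.

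The limiting law therefore has an atom at $r=1$ of mass at least $q(1-q)/(1+q)$, which reaches $3-2\sqrt2\approx0.17$. In particular, the analogue of (2) fails for high powers of $r/(1+r)^2$.

To prove (2) and (3), consider a window $[t,t+L]$ of the unfolded spectrum, and its profile

$$X_{t,L}(u)=\frac{Q(t+uL)-Q(t)}{Q(t+L)-Q(t)},\qquad 0\le u\le1.\tag{4}$$

With $t=t_{n-1}$ and $L=t_{n+1}-t_{n-1}$ we have $x_n=X_{t,L}(u_n)$. For a randomly chosen $n$, the point $t$ is uniform modulo one and independent of the two unfolded spacings $a=uL$ and $b=(1-u)L$. These have joint density

$$(N-1)(N-2)(1-a-b)^{N-3},\qquad a,b>0,\quad a+b<1.\tag{5}$$

Thus $t$, $u$ and $L$ are independent, $u$ is uniform, and

$$\langle\phi(x)\rangle=\int_0^1 w_N(L)\,dL\int_0^1dt\int\phi\,dm_{t,L},\tag{6}$$

where $w_N(L)=(N-1)(N-2)L(1-L)^{N-3}$. Here $m_{t,L}$ is the image under $X_{t,L}$ of the uniform measure $U$ on $(0,1)$. It is the density of states inside the window, rescaled to a probability measure on $(0,1)$.

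***An exact identity*** – Let $\phi$ be continuous on $[0,1]$ and twice continuously differentiable inside. Suppose that $\phi(x)=\phi(1-x)$ and that $x(1-x)\phi''(x)$ is bounded. Define

$$g(x)=-\frac12\int_0^xy(1-y)\phi''(y)\,dy.\tag{7}$$

The symmetry of $\phi$ gives

$$g(x)+g(1-x)=g(1).\tag{8}$$

For a finite signed measure $\sigma$ on $(0,1)$, let $\sigma^*$ be its image under $y\mapsto1-y$, and put

$$B(\sigma)=\iint g\Big(\frac{\min(y,y')}{\max(y,y')}\Big)\,\sigma(dy)\,\sigma(dy').$$

We claim that, *for every strictly increasing $Q$ with $Q(t+1)=Q(t)+1$ and every $L>0$,*

$$\int_0^1dt\int\phi\,dm_{t,L}=\int_0^1\phi(x)\,dx-\int_0^1\big[B(m_{t,L}-U)+B(m_{t,L}^*-U)\big]dt.\tag{9}$$

The idea is that two points of a window and one of its ends form a triple in a smaller window. After averaging over $t$, each triple is seen once from each end, and (8) makes the two contributions add up to a constant. Summing a kernel over the choices of base point in a triple is reminiscent of the symmetrization of Melnikov and Verdera [12].

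Write $m=m_{t,L}$. For $0<v\le1$ and $t'=t+(1-v)L$, definition (4) gives

$$\frac{X_{t,L}(uv)}{X_{t,L}(v)}=X_{t,vL}(u),\qquad
\frac{1-X_{t,L}(1-v+uv)}{1-X_{t,L}(1-v)}=1-X_{t',vL}(u).\tag{10}$$

Since $X_{t,L}$ is increasing, ordering the two integration variables in $B$ yields

$$B(m)=2\int_0^1v\,dv\int_0^1g\big(X_{t,vL}(u)\big)\,du,$$

$$B(m^*)=2\int_0^1v\,dv\int_0^1g\big(1-X_{t',vL}(u)\big)\,du.$$

The profile is periodic in $t$, so $t'$ may be replaced by $t$ in an integral over a period. By (8),

$$\int_0^1\big[B(m)+B(m^*)\big]dt=g(1)=2B(U),\tag{11}$$

where the last equality is the case $Q(t)=t$ of the first.

Expanding the quadratic form gives

$$B(m-U)=B(m)-B(U)-\int T\,d(m-U),\tag{12}$$

with

$$T(x)=2\int_0^1g\Big(\frac{\min(x,y)}{\max(x,y)}\Big)dy=2x\int_0^1g(s)\,ds+2x\int_x^1\frac{g(s)}{s^2}\,ds.$$

Two differentiations give $T''(x)=-2g'(x)/x=(1-x)\phi''(x)$. Hence $T(x)+T(1-x)$ has second derivative $\phi''(x)$. It is symmetric, so it differs from $\phi$ by a constant, which integrates to zero against $m-U$. Add (12) to the same formula for $m^*$, integrate over $t$ and use (11). This proves (9).

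***Positivity of the remainder*** – Whenever the form $B$ is nonnegative, (6) and (9) show that the uniform density maximizes $\langle\phi(x)\rangle$. The remainder is then a squared kernel distance between measures, of the kind used in energy statistics [13].

For $\phi(x)=x(1-x)$ we have $g(x)=x^2/2-x^3/3$. Put $\chi(v)=v^2(1-v)_+$. For $y\le y'$ and $x=y/y'$, the substitution $v=y'/z$ gives

$$\int_0^\infty\chi\Big(\frac yz\Big)\chi\Big(\frac{y'}z\Big)\frac{dz}z=x^2\int_0^1v^3(1-v)(1-xv)\,dv=\frac{g(x)}{10}.$$

Therefore

$$B(\sigma)=10\int_0^\infty\Big[\int\chi\Big(\frac yz\Big)\sigma(dy)\Big]^2\frac{dz}z\ \ge0,\tag{13}$$

which proves (2).

Suppose that the right side of (13) vanishes for $\sigma=m-U$, where $m$ is any probability measure on $[0,1]$. Then $\int y^2(z-y)_+\,\sigma(dy)=0$ for all $z>0$. Differentiating twice in the sense of distributions shows that $\sigma$ vanishes on $(0,1]$. Its total mass is zero, so $m=U$. Equality in (2) thus forces $Q$ to be affine on almost every window, hence everywhere, and $\mu$ is uniform.

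For $\phi=H$ we have $g(x)=x/2$ and $\int_0^1H=1/2$. With $\lambda(y)=(1-y)/y$ and the increasing function $\tau(y)=y^2/(1-y)$,

$$\frac{\min(y,y')}{\max(y,y')}=\min(y,y')+\lambda(y)\lambda(y')\min\big(\tau(y),\tau(y')\big).\tag{14}$$

Both terms are positive semidefinite kernels, because $\min(\tau,\tau')=\int_0^\infty\mathbf 1_{z<\tau}\mathbf 1_{z<\tau'}\,dz$. Keeping only the first, we obtain

$$2B(m-U)\ge\int_0^1\big[m((0,y])-y\big]^2dy=\int_0^1\big[X_{t,L}(u)-u\big]^2du.$$

The last two expressions are equal because each is the integral of $2|u-y|$ over the region between the graph of $X_{t,L}$ and the diagonal. The same lower bound holds for $2B(m^*-U)$. Inserting both in (9) and averaging over $L$ proves (3).

***Large-$N$ criterion*** – Now let $\mu=\mu_N$ depend on $N$ in any way. We measure its roughness on windows of mass $L$ by

$$\Delta(t,L)=\sup_u|X_{t,L}(u)-u|,\qquad d_N(L)=\int_0^1\Delta(t,L)\,dt.$$

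*For any sequence of atomless measures $\mu_N$, the following statements are equivalent as $N\to\infty$.*

(i) *For independent levels, the law of $r$ converges weakly to $dr/(1+r)^2$.*

(ii) *For independent levels, $\langle r/(1+r)^2\rangle\to1/6$.*

(iii) *The density is flat on the scale of the spacing: $d_N(k/N)\to0$ for every $k>0$.*

(iv) *One has $\langle|x-u|\rangle\to0$ for every sequence of rotation-invariant laws of $N$ distinct unfolded levels for which $N(t_{n+1}-t_{n-1})$, with $n$ chosen at random, is tight in $(0,\infty)$.*

The laws in (iv) include independent levels and Dyson's three circular ensembles. A density that leaves the single number in (ii) unchanged therefore also leaves the three random matrix ratio distributions unchanged.

The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. For the others we need to pass from a window to a smaller one. With $X=X_{t,L}$, Eq. (10) gives

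$$X_{t,vL}(u)-u=\frac{X(uv)-uv}v+\frac{X(uv)}{X(v)}\,\frac{v-X(v)}v.$$

Since $X(uv)\le X(v)$, it follows that

$$d_N(vL)\le\frac2v\,d_N(L),\qquad0<v\le1.\tag{15}$$

We also need that smallness of the form (13) forces smallness of $\Delta$, uniformly in $Q$. Suppose that $B(m_j-U)\to0$. By Fatou's lemma, any weak limit point of $m_j$ makes the right side of (13) vanish, and so equals $U$. The corresponding increasing profiles then converge to the identity pointwise, hence uniformly.

Assume (ii). By (6) and (9), $B(m_{t,L}-U)$ tends to zero in mean. Thus $\Delta\to0$ in probability, and $\int w_Nd_N\,dL\to0$. On $k\le\ell\le2k$, the function $w_N(\ell/N)/N$ converges uniformly to $\ell e^{-\ell}>0$. So there are $\ell_N\in[k,2k]$ with $d_N(\ell_N/N)\to0$, and (15) gives (iii).

Assume (iii). For any rotation-invariant law, $t$ is uniform modulo one and independent of $(u,L)$. For $k>1$, Eq. (15) then gives

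$$\langle|x-u|\rangle\le\langle d_N(L)\rangle\le\mathrm{Prob}\big(NL\notin[1/k,k]\big)+2k^2d_N(k/N).$$

Letting $N\to\infty$ and then $k\to\infty$ proves (iv).

***The restricted ratio*** – We turn to the variable $\tilde r$ of Ref. [4]. *For every atomless $\mu$ on the circle and $N\ge3$ independent levels,*

$$\langle\ln\tilde r\rangle\le-2\ln2,\qquad\langle\tilde r\rangle\le\frac{N-1}{2(N-2)}.\tag{16}$$

The first bound is attained by the uniform density. The second lies below the large-size GOE value $0.5307$, found numerically in Ref. [5], as soon as $N\ge19$.

For the first bound, suppose initially that $Q(t)-\varepsilon t$ is nondecreasing for some $\varepsilon>0$. Then

$$G(\ell)=\int_0^1\ln\frac{Q(t+\ell)-Q(t)}\ell\,dt$$

lies between $\ln\varepsilon$ and $0$. Splitting an interval in half and using the concavity of the logarithm gives $G(2\ell)\ge G(\ell)$. Bound $\tilde r$ by $1/r$ when $u<1/2$, and by $r$ otherwise. At fixed $L$, the average of $\ln\tilde r$ is then at most

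$$2\int_0^{1/2}\Big[\ln\frac u{1-u}+G(uL)-G(L-uL)\Big]du=-2\ln2+2\int_0^1\big[G(uL/2)-G(uL)\big]du\le-2\ln2.$$

For general $Q$, apply this to $(1-\varepsilon)Q(t)+\varepsilon t$, whose spacing ratio lies between $r$ and $(1-u)/u$. If $\langle|\ln r|\rangle<\infty$, dominated convergence allows $\varepsilon\to0$. Otherwise there is nothing to prove.

The second bound uses a reflection about the middle level, in the spirit of reflection positivity [14]. Put $f(a)=(1-a)^{N-3}$ on $(0,1)$. Since $1-a-b\le(1-a)(1-b)$, the density (5) is at most $(N-1)(N-2)f(a)f(b)$.

Let $\nu_t^\pm$ be the image of $f(a)\,da$ under $a\mapsto|Q(t\pm a)-Q(t)|$. Let $A$ be the bilinear form with kernel $\min/\max$, which is positive semidefinite by (14). Then

$$\frac{\langle\tilde r\rangle}{(N-1)(N-2)}\le\int_0^1A(\nu_t^-,\nu_t^+)\,dt\le\frac12\int_0^1\big[A(\nu_t^+,\nu_t^+)+A(\nu_t^-,\nu_t^-)\big]dt.$$

Order the integration variables and shift $t$, as in the derivation of (11). With $\overline X_L=\int_0^1X_{t,L}\,dt$, the last expression becomes

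$$\int_0^1Lf(L)\,dL\int_0^1\Big\{f(L-uL)+\big[f(uL)-f(L-uL)\big]\overline X_L(u)\Big\}du.$$

The first term equals $\frac12(\int_0^1 f)^2=\frac12(N-2)^{-2}$. The second is nonpositive, as one sees by pairing $u$ with $1-u$, because $f$ is nonincreasing and $\overline X_L$ is increasing. This proves (16).

***Applications*** – Levels on the line are covered by wrapping the spectrum onto a larger circle, which adds only two ratios. If the support is unbounded, first modify $Q$ on $(0,\eta)$ and $(1-\eta,1)$ to make it bounded. This changes the sample with probability at most $2N\eta$, and $\eta$ is arbitrary.

Consequently (2), (3) and the second bound in (16) hold on the line up to $O(1/N)$, uniformly in $\mu$. The equivalence of (i)–(iv) holds with windows restricted to $(0,1)$. Some boundary correction is necessary: three independent Gaussian levels, the case $\beta=0$ of the surmise, give $\langle r/(1+r)^2\rangle=1-3\sqrt3/(2\pi)\approx0.173$.

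We obtain a test of independence that needs no information on the density. For $N$ independent levels with a common atomless law on the line, let $\Sigma=\sum_{n=2}^{N-1}r_n/(1+r_n)^2$. The two terms added by wrapping are nonnegative, so $\mathbb E\Sigma\le N/6$. Inserting a level creates at most one term and modifies at most two, all in $[0,1/4]$. Moving a level therefore changes $\Sigma$ by at most $c=5/4$.

McDiarmid's inequality [15] states that a function of $N$ independent variables with this property exceeds its mean by $z$ with probability at most $e^{-2z^2/(Nc^2)}$. Hence, for $\varepsilon>0$,

$$\mathrm{Prob}\Big(\frac\Sigma N\ge\frac16+\varepsilon\Big)\le e^{-32N\varepsilon^2/25}.\tag{17}$$

By conditioning, this also holds when $\mu$ is itself random. The Ising sector studied in Ref. [5] has $N=14541$. At that size, independent levels reach $\varepsilon=0.04$, just short of the GOE value in Table I, with probability below $2\times10^{-13}$.

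Criterion (iii) is easily checked in examples. For a fixed absolutely continuous $\mu$, the function $Q$ has a finite positive derivative almost everywhere, so (iii) holds and the classical limit is recovered. For the middle-thirds Cantor measure, each window inside $(0,1)$ contains a gap of relative length at least $1/3$. Then $\Delta\ge1/6$, and the Poisson law fails.

Absolute continuity is nevertheless not necessary. There exist singular measures on the circle for which the mass ratio of adjacent arcs of equal length tends uniformly to one as the length tends to zero [16]. Repeated bisection shows that they satisfy (iii). No limiting distribution of $r$, for any of the ensembles in (iv), distinguishes them from a constant density.

Finally, (9) is deterministic, so it also applies to correlated spectra. Missing levels are usually analyzed by assuming a model for the complete spectrum [17]. Here let $E_1<\dots<E_M$ be arbitrary, and let each level be observed independently with probability $p>0$. Let $\Sigma$ be the sum of $r/(1+r)^2$ over the observed spectrum. Then

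$$\frac{\mathbb E\Sigma}{pM}\le\frac{1+p}6.\tag{18}$$

To prove this, rescale the levels into $[0,1)$ and set $E_{n+M}=E_n+1$. Apply (9) and (13) to $Q(t)=(1-\varepsilon)E_{\lfloor Mt\rfloor}+\varepsilon t$, with $\phi(x)=x(1-x)$ and $L=k/M$ for an integer $k\ge2$. As $\varepsilon\to0$, each interior level of the window carries mass $1/k$, and $\phi$ vanishes at the ends. We obtain

$$\sum_{n=1}^M\sum_{i=1}^{k-1}\phi\Big(\frac{E_{n+i}-E_n}{E_{n+k}-E_n}\Big)\le\frac{Mk}6.\tag{19}$$

For $n+k\le M$, the levels $n$, $n+i$, $n+k$ are consecutive in the observed spectrum with probability $p^3(1-p)^{k-2}$. Since $\sum_{k\ge2}k(1-p)^{k-2}=(1+p)/p^2$, inequality (18) follows.

For equally spaced levels the inner sum in (19) is $(k-1/k)/6$. As $M\to\infty$ they therefore attain (18) up to $O(p^2\ln(1/p))$ at small $p$, so the term linear in $p$ is optimal. Whatever the complete spectrum, the left side of (18) can reach the GOE value of Table I only if $p>0.24$, and the GUE value only if $p>0.32$.

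***Conclusion*** – For independent levels on a circle, a nonuniform density of states always lowers the mean of $r/(1+r)^2$. The loss is exactly an averaged squared distance between the local density and a flat one. Its vanishing at large $N$ is necessary and sufficient for the Poisson ratio law, and sufficient for the ratio laws of the circular ensembles.

Two questions remain open. We have not determined whether the bound on $\langle\tilde r\rangle$ in (16) can be lowered to the Poisson value $2\ln2-1$. Nor have we shown that the uniform density maximizes $\langle r/(1+r)^2\rangle$ when the unfolded levels come from a random matrix ensemble, since our proof uses that $u$ is uniform given $L$.

---

[1] M. V. Berry and M. Tabor, Proc. R. Soc. A **356**, 375 (1977).

[2] O. Bohigas, M.-J. Giannoni, and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[3] J. M. G. Gómez, R. A. Molina, A. Relaño, and J. Retamosa, Phys. Rev. E **66**, 036209 (2002).

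[4] V. Oganesyan and D. A. Huse, Phys. Rev. B **75**, 155111 (2007).

[5] Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. **110**, 084101 (2013), arXiv:1212.5611.

[6] Y. Y. Atas, E. Bogomolny, O. Giraud, P. Vivo, and E. Vivo, J. Phys. A **46**, 355204 (2013), arXiv:1305.7156.

[7] O. Giraud, N. Macé, É. Vernier, and F. Alet, Phys. Rev. X **12**, 011006 (2022).

[8] S. M. Nishigaki, arXiv:2507.10193.

[9] G. R. Holt, W. R. Softky, C. Koch, and R. J. Douglas, J. Neurophysiol. **75**, 1806 (1996).

[10] S. Shinomoto, K. Shima, and J. Tanji, Neural Comput. **15**, 2823 (2003).

[11] R. Pyke, J. R. Stat. Soc. B **27**, 395 (1965). For a recent account in the spectral setting, see M. Kieburg, arXiv:2604.12141.

[12] M. S. Melnikov and J. Verdera, Int. Math. Res. Not. **1995**, 325.

[13] G. J. Székely and M. L. Rizzo, J. Stat. Plan. Inference **143**, 1249 (2013).

[14] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

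[15] C. McDiarmid, in *Surveys in Combinatorics, 1989* (Cambridge University Press, 1989), p. 148.

[16] L. Carleson, J. Anal. Math. **19**, 1 (1967); A. B. Aleksandrov, J. M. Anderson, and A. Nicolau, Proc. London Math. Soc. **79**, 318 (1999).

[17] O. Bohigas and M. P. Pato, Phys. Lett. B **595**, 171 (2004).
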